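# Second-Order Equivariance for One-Ring PDO-Based Spherical Convolutions on Graded Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) read only a mesh vertex and its five or six neighbors, its *one-ring*. Shen et al. (2021) bounded the rotation equivariance error of such layers to first order in the mesh size $\rho$, one order less than in the plane. We close this gap. We keep the icosahedral graph and the least squares estimator, and move the vertices so that the mesh is graded towards its twelve corners. On smooth signals, the input layer then has error $O(\rho^2)$ at every vertex. So do the hidden layers, provided that orientations are parallel transported and their number grows like some positive power of $1/\rho$.

We prove a matching lower bound for linear one-ring input layers with at least seven orientations and a nonvanishing anisotropic second-order response. On every shape-regular triangulation with $O(\rho^{-2})$ vertices and shortest edge $h$, their maximum error is at least a constant times $\rho^2+h$. In this class, order two is therefore optimal and grading is necessary. On the unmodified icosahedral mesh, the best order in $L^p$ is exactly $1+1/p$.

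## Introduction

Panoramic images, sky maps and climate fields live on the sphere, and a network that processes them should commute with rotations. On a finite mesh, local layers generally have this symmetry only approximately. It is natural to ask how much of it the most local layers can retain.

PDO-eS²CNNs (Shen et al. 2021) are of this kind. Their filters are second-order PDOs, estimated by least squares on one-rings and evaluated at $N$ orientations. The main error estimate (Shen et al. 2021, Theorem 3) is $O(\rho)$ for the input layer and $O(\rho)+O(N^{-2})$ for hidden layers. Planar PDO-based layers are of second order (Shen et al. 2020), and the authors attribute the loss to the non-Euclidean structure of spherical grids.

We show that the lost order can be recovered without adding a vertex or enlarging a stencil. Our contributions are the following.

- **Second order.** On a graded icosahedral mesh, the input layer of Shen et al. has error $O(\rho^2)$, uniformly over vertices and rotations, for $C^4$ signals. Hidden layers with parallel transport have the same order on smooth features if $N\ge\rho^{-a}$ for some fixed $a>0$ (Theorem 1).
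- **Optimality.** For linear anisotropic one-ring layers with $N\ge7$, no choice of weights and no shape-regular triangulation with $O(\rho^{-2})$ vertices gives a higher order. Uniform second order forces edges of length $O(\rho^2)$ (Theorem 2).
- **The original mesh.** The unmodified input layer has mean error $O(\rho^2)$ and root mean square error $O(\rho^{3/2})$. These rates and the maximum error $O(\rho)$ are optimal for the same class of layers on that mesh (Theorem 3).
- **Whole networks.** On the graded mesh, networks of any fixed depth with smooth inputs, filters and activations have error $O(\rho^2+N^{-\nu})$ for every $\nu$, on compact sets avoiding at most fourteen fixed points (Theorem 4).

Related Work and Prior Knowledge give the background. The section PDO-eS²CNNs defines the continuous layers. Implementation describes the meshes and states the theorems. All proofs are in the Supplementary Material.

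| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $s,\ so$ | Functions on $\mathcal S^2$ and $SO(3)$ | $\rho,\ h$ | Longest and shortest edge |
| $\Psi,\ \Phi$ | Input and hidden layer | $h_P$ | Longest edge at $P$ |
| $\tilde\Psi,\ \tilde\Phi$ | Their discretizations | $N$ | Number of orientations |
| $\bar P,\ \varphi_P$ | Frame and chart at $P$ | $\delta_P$ | Asymmetry of the stencil at $P$ |

Table 1: Notation.

## Related Work

Spectral spherical CNNs (Cohen et al. 2018) obtain equivariance through global transforms. Discrete-continuous convolutions (Ocampo, Price, and McEwen 2023; Williamson, Jeffrey, and Whiteway 2026) sum over all pixels in a cap, and are exactly equivariant when their quadrature is exact. PDO-based layers (Jiang et al. 2019; Shen et al. 2021) use a few neighbors at every resolution.

Larger stencils are a known route to higher order. A well-conditioned fit of degree $d$ estimates second derivatives to order $d-1$ (Jiao and Zha 2008), but a cubic fit already needs nine neighbors. It is also known that symmetric stencils gain an order (Jiao and Zha 2008; Guo, Zhang, and Zhao 2017). Peixoto and Barros (2013) explain finite volume errors on icosahedral grids by a related alignment property. Pan and Persson (2021) observe slower convergence of second derivatives on meshes with extraordinary faces.

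Our mesh combines two classical ideas. One is the conformal mapping of a polyhedron to the sphere (Rančić, Purser, and Mesinger 1996; Purser and Rančić 2011). That literature treats the clustering at the corners as a defect, whereas we strengthen it. The other is grading towards singular points, as in finite elements (Babuška, Kellogg, and Pitkäranta 1979) and tuned subdivision (Wei et al. 2021). Parallel transport of orientations is taken from gauge equivariant networks (Cohen et al. 2019; de Haan et al. 2021). To our knowledge, the uniform one-ring second-order bound, the lower bounds and the exact $L^p$ rates are new.

## Prior Knowledge

### Parameterization of $\mathcal S^2$ and $SO(3)$

Let $n$ be the north pole, and let $Z$ and $Y$ denote rotations about the third and second axes. A point $P$ of longitude $\alpha_P$ and colatitude $\beta_P$ has the frame $\bar P=Z(\alpha_P)Y(\beta_P)$, with $\alpha_P=0$ at the poles. We write $(P,\gamma)$ for $\bar PZ(\gamma)\in SO(3)$, and $A_\gamma$ for the planar rotation by $\gamma$.

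The chart $\varphi_P(Q)$ consists of the first two coordinates of $\bar P^{-1}Q$. It is linear in $Q\in\mathbb R^3$. For $|x|<1$, let $\tau(x)$ be the rotation about a horizontal axis that takes $n$ to $(x,\sqrt{1-|x|^2})$. Then
$$\varphi_P^{-1}(x)=\bar P\tau(x)n,\qquad Z(\gamma)\tau(x)=\tau(A_\gamma x)Z(\gamma).$$

### Group Actions and Equivariance

A rotation $R$ acts by $\pi_Rs(P)=s(R^{-1}P)$ and $\pi_Rso(g)=so(R^{-1}g)$. An operator is equivariant if it commutes with these actions.

We define $\|s\|_{C^4}$ as the supremum over $g\in SO(3)$ of the $C^4$ norm of $x\mapsto s(g\tau(x)n)$ on $|x|\le1/2$. This norm is rotation invariant. We write $A\asymp B$ when $A/B$ lies between two positive constants.

## PDO-eS²CNNs

### Rotated Parameterized Differential Operators

Following Shen et al. (2021), set
$$H(u,v;w)=w_1+w_2u+w_3v+w_4u^2+w_5uv+w_6v^2,$$
$$\chi^{(\gamma)}_w[f]=\big(H(A_\gamma^{-1}\nabla;w)f\big)(0).$$

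### Equivariant Differential Operators

The input layer has a filter $w\in\mathbb R^6$. A hidden layer has a smooth $2\pi$-periodic filter $w(\xi)$. The layers are
$$\Psi[s](P,\gamma)=\chi_w^{(\gamma)}[s\circ\varphi_P^{-1}],\tag{1}$$
$$\Phi[so](P,\gamma)=\frac1{2\pi}\int_0^{2\pi}\chi^{(\gamma)}_{w(\xi)}\big[x\mapsto so(\bar P\tau(x)Z(\gamma+\xi))\big]\,d\xi.\tag{2}$$
At $g=(P,\gamma)$, these formulas apply the unrotated operator $H(\nabla;w)$ to $s(g\tau(x)n)$ and to $so(g\tau(x)Z(\xi))$. Hence both layers are exactly equivariant.

**Remark.** Formula (1) is that of Shen et al. Formula (2) transports the frame from $P$ to nearby points. Read literally, their hidden layer instead differentiates $Q\mapsto so(Q,\gamma+\xi)$, and this is not equivariant on smooth functions on $SO(3)$.

To see this, take $H=2(u\cos\xi+v\sin\xi)$. The matrix entries $so(g)=g_{31}$ and $so(g)=g_{11}$ are rotations of each other. Off the poles, the literal formula sends the first to $-\cos\beta$ and the second to the unbounded function $-\cos\alpha\,(\sin\beta+1/\sin\beta)$. We therefore use (2) throughout.

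## Implementation

### Icosahedral Spherical Meshes

A mesh is a geodesic triangulation of $\mathcal S^2$ with vertex set $\Omega$ and longest edge $\rho\le1/2$. We call it *regular*, with constants $\theta_0,K>0$, if all its angles lie in $[\theta_0,\pi-\theta_0]$ and $|\Omega|\le K\rho^{-2}$.

Let $\omega_P$ be one third of the total area of the triangles at $P$. In a regular mesh the degrees are bounded. By the law of sines, every edge at $P$ has length $\asymp h_P$, and $\omega_P\asymp h_P^2$.

The *standard mesh of level $\ell$* arises from the spherical icosahedron by $\ell$ rounds of geodesic midpoint subdivision (Baumgardner and Frederickson 1985).

To define the graded meshes, let $\Sigma$ be the surface of the icosahedron with unit edges. Near each corner it is a cone with polar coordinates $r<1/2$ and $\vartheta\in\mathbb R/\frac{5\pi}3\mathbb Z$. The flat charts and the corner charts $\zeta=r^{6/5}e^{6\mathrm i\vartheta/5}$ make $\Sigma$ a Riemann surface of genus zero. Fix an orientation-preserving diffeomorphism $\Gamma:\Sigma\to\mathcal S^2$ for this structure, for example a conformal map.

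Fix a smooth nonincreasing function $\eta$ that equals $1$ for $r\le1/4$ and $0$ for $r\ge1/3$. For $t\in[0,1]$, put
$$\psi_t(r)=\eta(r)\,\frac{r(r+t)}2+(1-\eta(r))\,r^{6/5}.$$
Define $\kappa_t=\Gamma$ outside the twelve corner discs, and inside them
$$\kappa_t(r,\vartheta)=\Gamma\circ\zeta^{-1}\big(\psi_t(r)e^{6\mathrm i\vartheta/5}\big).\tag{3}$$

Divide each face of $\Sigma$ into $M^2$ equilateral triangles, map the vertices by $\kappa_t$, and join neighbors by geodesics. We call the result $\Omega_{M,t}$. For $M=2^\ell$ it has the same graph as the standard mesh. The value $t=0$ gives the fully graded mesh, and $t=1$ gives a quasi-uniform one.

### Estimation of Partial Derivatives

Let $Q_0,\dots,Q_{m-1}$ be the neighbors of $P$ in cyclic order. The points $x_j=\varphi_P(Q_j)$ form the *stencil* at $P$. Let $V(x)$ be the matrix with rows
$$(x_{j1},\ x_{j2},\ x_{j1}^2/2,\ x_{j1}x_{j2},\ x_{j2}^2/2).$$
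As in Shen et al. (2021), the vector $Df$ of first and second derivatives at $0$ is estimated by
$$\hat D_Pf=V(x)^+\big(f(x_j)-f(0)\big)_j,\qquad V^+=(V^TV)^{-1}V^T.$$
Replacing $D$ by $\hat D_P$ turns $\chi$ into $\tilde\chi$, and $\Psi$ into $\tilde\Psi$.

### Discretization of $SO(2)$

The *nodes* are the pairs $(P,\gamma_k)$ with $P\in\Omega$ and $\gamma_k=2\pi k/N$. Let $J$ denote trigonometric interpolation in $\gamma$ from these $N$ angles, with a cosine as the top mode when $N$ is even. We set
$$\tilde\Phi[so](P,\gamma)=\frac1N\sum_{k=0}^{N-1}\tilde\chi^{(\gamma)}_{w(\gamma_k)}\big[x\mapsto (Jso)(\bar P\tau(x)Z(\gamma+\gamma_k))\big].\tag{4}$$
Both discrete layers use only the samples at $P$ and its neighbors.

### Equivariance Error Analysis

As in Shen et al. (2021), a rotated feature map is defined by sampling the rotated continuous one. The error of the input layer is thus $\tilde\Psi[\pi_Rs]-\pi_R\Psi[s]$, evaluated at the nodes. If both $g$ and $R^{-1}g$ are nodes, the discrete outputs $\tilde\Psi[\pi_Rs](g)$ and $\tilde\Psi[s](R^{-1}g)$ differ by at most twice the largest such error.

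For $1\le p\le\infty$ we use the norm
$$\|F\|_p=\Big(\sum_{P\in\Omega}\omega_P\max_k|F(P,\gamma_k)|^p\Big)^{1/p},$$
which is the maximum over nodes when $p=\infty$.

Below, $s\in C^4(\mathcal S^2)$ and $so\in C^\infty(SO(3))$. Constants in upper bounds may depend on the filters, on $so$ and on the exponents $p,\nu,a$. They do not depend on $R$, $N$, $t$ or the resolution.

**Theorem 1.** *For all sufficiently large $M$ and all $t\in[0,1]$, the meshes $\Omega_{M,t}$ are regular with common constants, every estimator $\hat D_P$ is well defined, and $\rho\asymp1/M$, $h\asymp\rho(\rho+t)$.*

*(a) Let $t=0$. For all $R\in SO(3)$, $N\ge1$ and $\nu>0$, at every node $(P,\gamma_k)$,*
$$\big|\tilde\Psi[\pi_Rs]-\pi_R\Psi[s]\big|\le C\rho^2\|s\|_{C^4},$$
$$\big|\tilde\Phi[\pi_Rso]-\pi_R\Phi[so]\big|\le C\rho^2+\frac{CN^{-\nu}}{(h_P+\sin\beta_P)^2}.$$
*The last term can be dropped if $N\ge\rho^{-a}$ for a fixed $a>0$. It can also be dropped if $so$ and $w$ are trigonometric polynomials of degree less than $N/2$ in the orientation.*

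*(b) For every $t\in[0,1]$,*
$$\big\|\tilde\Psi[\pi_Rs]-\pi_R\Psi[s]\big\|_p\le CB_p\|s\|_{C^4},\qquad B_p=\begin{cases}\rho^2+h^{1+2/p},&p\ne2,\\ \rho^2+h^2\sqrt{\log(1/\rho)},&p=2.\end{cases}$$
*If $N\ge\rho^{-a}$, the error of $\tilde\Phi$ in this norm is also $O(B_p)$.*

For the lower bounds we allow more general layers. A *one-ring layer* $\mathcal L$ computes $\mathcal L[s](P,\gamma_k)$ as a linear combination of the values of $s$ at $P$ and its neighbors. The weights may depend arbitrarily on the mesh and the node. We measure the distance from $\mathcal L$ to *any* exactly equivariant operator:
$$E_p(\mathcal L)=\inf_{\mathcal T}\ \sup_{\|s\|_{C^4}\le1}\|\mathcal L[s]-\mathcal T[s]\|_p .$$
Here $\mathcal T$ ranges over the linear equivariant maps from $C^4(\mathcal S^2)$ to functions on $SO(3)$. A discretization error that is itself equivariant is therefore not counted.

Pointwise layers have $E_p=0$, so a normalization is needed. View $\varphi_P$ as a complex-valued function $z_P$, and define the *anisotropic gain*
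$$G(\mathcal L)=\min_{P\in\Omega}\big|\mathcal L[z_P^2](P,0)\big|.$$
Since $\hat D_P$ is exact on quadratics, $G(\tilde\Psi)=2\sqrt{(w_4-w_6)^2+w_5^2}$. This is positive unless the second-order part of the filter is a multiple of the Laplacian.

**Theorem 2.** *Let $N\ge7$ and $1\le p\le\infty$. Every one-ring layer on every regular mesh satisfies*
$$E_p(\mathcal L)\ge c\,G(\mathcal L)\,\big(\rho^2+h^{1+2/p}\big),$$
*where $c>0$ depends only on $\theta_0$ and $K$.*

For a fixed positive gain, Theorems 1 and 2 match over the whole range $\rho^2\lesssim h\lesssim\rho$ when $p\ne2$. For $t=0$ they match for every $p$. In particular, such layers are at best of first order in the maximum norm on quasi-uniform meshes.

**Theorem 3.** *On the standard mesh of any sufficiently large level, for $1\le p\le\infty$,*
$$\big\|\tilde\Psi[\pi_Rs]-\pi_R\Psi[s]\big\|_p\le C\rho^{1+1/p}\|s\|_{C^4}.$$
*The same rate holds for $\tilde\Phi$ if $N\ge\rho^{-a}$. Conversely, if $N\ge7$, every one-ring layer on this mesh has $E_p(\mathcal L)\ge c\,G(\mathcal L)\rho^{1+1/p}$, with an absolute constant $c>0$.*

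Bounds for single layers do not compose automatically, because each layer differentiates the error of the previous one. Let $T=\Phi^{(L)}\circ\sigma\circ\cdots\circ\Phi^{(1)}\circ\sigma\circ\Psi$, and let $\tilde T$ be the same network with discrete layers.

**Theorem 4.** *Let $s$ and the activation $\sigma$ be $C^\infty$, and fix $L$ and $\nu>0$. Let $X\subset\mathcal S^2$ be a compact set that avoids the two poles and the images of the twelve corners. On $\Omega_{M,t}$ with $M$ sufficiently large,*
$$\big|\tilde T[\pi_Rs]-\pi_RT[s]\big|\le C(\rho^2+N^{-\nu})$$
*at every node over $X$ and for every $R$. The constant may depend on $s$, $X$, $\nu$ and the network.*

## Conclusions

Moving the vertices of the icosahedral mesh raises the equivariance order of one-ring PDO-based layers from one to two, which is optimal under the assumptions of Theorem 2. The signal must be sampled at the new vertices. The stencil weights grow like $h_P^{-2}$, so noise is amplified more near the corners, and the parameter $t$ controls this trade-off.

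Our results are theoretical and concern smooth signals. For $p=2$ and nearly quasi-uniform meshes, Theorems 1 and 2 differ by a factor of at most $C\sqrt{\log(1/\rho)}$. We do not claim that the dependence on $N$ is optimal.

## References

Babuška, I.; Kellogg, R. B.; and Pitkäranta, J. 1979. Direct and inverse error estimates for finite elements with mesh refinements. *Numerische Mathematik* 33.

Baumgardner, J. R.; and Frederickson, P. O. 1985. Icosahedral discretization of the two-sphere. *SIAM Journal on Numerical Analysis* 22.

Cohen, T. S.; Geiger, M.; Köhler, J.; and Welling, M. 2018. Spherical CNNs. In *ICLR*.

Cohen, T. S.; Weiler, M.; Kicanaoglu, B.; and Welling, M. 2019. Gauge equivariant convolutional networks and the icosahedral CNN. In *ICML*.

de Haan, P.; Weiler, M.; Cohen, T.; and Welling, M. 2021. Gauge equivariant mesh CNNs: Anisotropic convolutions on geometric graphs. In *ICLR*.

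Eisenbud, D.; Green, M.; and Harris, J. 1996. Cayley–Bacharach theorems and conjectures. *Bulletin of the AMS* 33.

Guo, H.; Zhang, Z.; and Zhao, R. 2017. Hessian recovery for finite element methods. *Mathematics of Computation* 86.

Jiang, C.; et al. 2019. Spherical CNNs on unstructured grids. In *ICLR*.

Jiao, X.; and Zha, H. 2008. Consistent computation of first- and second-order differential quantities for surface meshes. arXiv:0803.2331.

Ocampo, J.; Price, M. A.; and McEwen, J. D. 2023. Scalable and equivariant spherical CNNs by discrete-continuous (DISCO) convolutions. In *ICLR*.

Pan, Y.; and Persson, P.-O. 2021. High-order accurate finite difference discretisations on fully unstructured dual quadrilateral meshes. arXiv:2104.12948.

Peixoto, P. S.; and Barros, S. R. M. 2013. Analysis of grid imprinting on geodesic spherical icosahedral grids. *Journal of Computational Physics* 237.

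Purser, R. J.; and Rančić, M. 2011. A standardized procedure for the derivation of smooth and partially overset grids on the sphere, Part I. NCEP Office Note 467.

Rančić, M.; Purser, R. J.; and Mesinger, F. 1996. A global shallow-water model using an expanded spherical cube: Gnomonic versus conformal coordinates. *Quarterly Journal of the Royal Meteorological Society* 122.

Shen, Z.; He, L.; Lin, Z.; and Ma, J. 2020. PDO-eConvs: Partial differential operator based equivariant convolutions. In *ICML*.

Shen, Z.; Shen, T.; Lin, Z.; and Ma, J. 2021. PDO-eS²CNNs: Partial differential operator based equivariant spherical CNNs. In *AAAI*. arXiv:2104.03584.

Wei, X.; Li, X.; Zhang, Y. J.; and Hughes, T. J. R. 2021. Tuned hybrid nonuniform subdivision surfaces with optimal convergence rates. *International Journal for Numerical Methods in Engineering* 122.

Williamson, J.; Jeffrey, N.; and Whiteway, L. 2026. Learning without relearning physical symmetry: an SO(3)-equivariant convolutional network (CNN) on the sphere. arXiv:2610.23821.

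## Supplementary Material

A *star* is a cyclic list of nonzero planar vectors whose consecutive counterclockwise angles lie in $(0,\pi)$ and sum to $2\pi$. The *normalized stencil* at $P$ is $y_j=x_j/h_P$. Since $\varphi_P$ preserves angles at $P$, the normalized stencils of regular meshes with given constants lie in a compact set of stars.

A family of stencils is *well conditioned* if the least singular value of $V(y)$ is bounded away from zero. The matrix $V(y)$ has full column rank exactly when no conic, possibly degenerate, passes through $0$ and all the $y_j$.

Put $\delta_P=\max_j|x_j+x_{j+3}|$ at vertices of degree six, and $\delta_P=h_P$ at vertices of degree five.

### Local Error Estimates

The first lemma quantifies the familiar cancellation on symmetric stencils.

**Lemma 1.** *For well-conditioned stencils of five or six points, with norms taken on $|x|\le h_P$,*
$$|\hat D_Pf-Df|\le C(h_P^2+\delta_P)\|f\|_{C^4},$$
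$$|\hat D_Pf|\le C\min\{h_P^{-2}\|f\|_{C^0},\ \|f\|_{C^2}\}.$$

*Proof.* We have $V(x)^+=S^{-1}V(y)^+$, where $S=\operatorname{diag}(h_P,h_P,h_P^2,h_P^2,h_P^2)$. This gives the bound by $h_P^{-2}\|f\|_{C^0}$. Applying that bound to $f$ minus its affine Taylor polynomial gives the bound by $\|f\|_{C^2}$.

Now let $\|f\|_{C^4}=1$, and let $f_3$ be the cubic Taylor term of $f$. Then
$$\hat D_Pf-Df=S^{-1}V(y)^+\big(h_P^3f_3(y_j)+O(h_P^4)\big)_j.$$
Split $V(y)=(V_1,V_2)$ into linear and quadratic columns, and write $(b_1,b_2)=V(y)^+(f_3(y_j))_j$. This vector is bounded. The gradient error is therefore $O(h_P^2)$, and the Hessian error is $h_Pb_2+O(h_P^2)$. This settles degree five.

For degree six, the normal equations give
$$V_2^TV_2\,b_2=V_2^T\big((f_3(y_j))_j-V_1b_1\big).$$
Each entry on the right is the sum over $j$ of an odd polynomial in $y_j$ with bounded coefficients. Pairing $j$ with $j+3$ shows that it is $O(\delta_P/h_P)$. Hence $h_Pb_2=O(\delta_P)$. ∎

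**Lemma 2.** *For such stencils, at every node over $P$ and for every $R$ and $\nu$,*
$$|\tilde\Psi[\pi_Rs]-\pi_R\Psi[s]|\le C(h_P^2+\delta_P)\|s\|_{C^4},$$
$$|\tilde\Phi[\pi_Rso]-\pi_R\Phi[so]|\le C(h_P^2+\delta_P)+CN^{-\nu}(h_P+\sin\beta_P)^{-2}.$$
*The last term is absent if $so$ and $w$ have degree less than $N/2$ in the orientation.*

*Proof.* The continuous layers are equivariant, and all rotations of a function obey common derivative bounds. So we may take $R=I$. The first inequality then follows from Lemma 1.

We pass from (2) to (4) in three steps. First, replace the integral by the $N$-point average. The error is a sum of Fourier coefficients of the smooth integrand at nonzero multiples of $N$, so it is $O(N^{-\nu})$. Second, replace $\chi$ by $\tilde\chi$. This costs $C(h_P^2+\delta_P)$ by Lemma 1.

Third, replace $so$ by $Jso$. Write
$$so(gZ(\gamma))=\sum_qc_q(g)e^{\mathrm iq\gamma}.$$
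Then $c_q(gZ(\theta))=c_q(g)e^{\mathrm iq\theta}$, and $\|c_q\|_{C^2}$ decays faster than any power of $|q|$. Let $q'\in(-N/2,N/2]$ be congruent to $q$ modulo $N$. We have
$$Jso(Q,\gamma)=\operatorname{Re}\sum_qc_q(\bar Q)e^{\mathrm iq'\gamma}.$$
For $Q=\varphi_P^{-1}(x)$, define $\theta(x)$ by $\bar P\tau(x)=\bar QZ(\theta(x))$. The value of $Jso-so$ at $\bar P\tau(x)Z(\gamma_k)$ is then
$$f(x)=\operatorname{Re}\sum_{|q|\ge N/2}c_q(\bar P\tau(x))\,e^{\mathrm iq\gamma_k}\big(e^{\mathrm i(q'-q)\theta(x)}-1\big).$$
In particular, $\|f\|_{C^0}\le CN^{-\nu}$. By Lemma 1, this suffices when $\sin\beta_P<4h_P$.

Otherwise, $\sin\beta_Q\ge\frac12\sin\beta_P$ on $|x|\le h_P$. The last two columns of $\bar Q$ are $n\times Q/|n\times Q|$ and $Q$. Hence the derivatives of $\theta$ of order $m=1,2$ are $O((\sin\beta_P)^{-m})$. Since $|q'-q|\le2|q|$, we get $\|f\|_{C^2}\le CN^{-\nu}(\sin\beta_P)^{-2}$, and Lemma 1 applies again.

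Under the degree assumption, the first and third steps are exact. ∎

### Proof of Theorem 1

**Lemma 3.** *No conic passes through all vertices of a strictly convex polygon with at least five vertices and through an interior point of it.*

*Proof.* Two lines contain at most four of the vertices. So a conic through all of them is an ellipse, a parabola or a hyperbola.

Suppose that both branches of a hyperbola contain vertices. Then one branch contains three vertices $A,B,C$, in this order, and the other contains a vertex $D$. The line $DB$ meets the conic only at $D$ and $B$. Beyond $B$ it stays in the convex region bounded by the first branch, so it crosses the chord $AC$. Thus $B$ lies in the triangle $ACD$, contradicting strict convexity.

All vertices therefore lie on one convex component of the conic. The interior of the polygon lies in the open convex region bounded by that component, and this region is disjoint from the conic. ∎

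Put $\varepsilon=1/M$, and let $r(u)$ be the distance from $u\in\Sigma$ to the nearest corner. On $[1/4,1/3]$ we have $r(r+t)/2\le2r/3<r^{6/5}$, so the term of $\psi_t'$ that contains $\eta'$ is nonnegative. Hence $\psi_t'>0$ for $r>0$. It follows that $\kappa_t$ is a diffeomorphism away from the corners. Its derivatives and those of its inverse are locally bounded there, uniformly in $t$.

**Step 1: the planar model.** For $r\le1/4$, the inner map in (3) is
$$k_t(r,\vartheta)=\tfrac12r(r+t)e^{6\mathrm i\vartheta/5}.$$
Its differential is a stretch followed by the rotation by $\vartheta/5$. The stretch has radial factor $r+t/2$ and angular factor $\frac35(r+t)$. Their ratio $\lambda$ lies in $[5/6,5/3]$. Such a stretch turns any vector by at most
$$\arcsin\frac{|\lambda-1|}{\lambda+1}\le\arcsin\frac14<15^\circ.$$

Let $u$ be a vertex of the subdivision with $0<r(u)\le1/5$. Its six triangles form a flat regular hexagon, on which $|\vartheta-\vartheta(u)|\le60^\circ$. Indeed, either $r(u)=\varepsilon$ and the corner is a vertex of the hexagon, or $r(u)\ge\sqrt3\,\varepsilon$.

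After the fixed rotation by $\vartheta(u)/5$ is removed, the differential therefore turns every vector by less than $15^\circ+12^\circ=27^\circ$ throughout this hexagon. Integrate along any of its twelve mesh edges. The chord joining the images of the endpoints deviates from the direction of the edge by at most $27^\circ$. Its length is $\asymp\varepsilon(r(u)+\varepsilon+t)$.

Consequently the six image triangles are positively oriented, with angles in $[6^\circ,114^\circ]$. The exterior angles of the image hexagon lie in the same interval and sum to $360^\circ$. The image hexagon is thus strictly convex and contains $k_t(u)$ in its interior. At a corner, the image is a regular pentagon.

After centering and normalization, all these polygons lie in a compact family of strictly convex stars.

**Step 2: the spherical mesh.** Let $P=\kappa_t(u)$. If $r(u)\le1/5$, the stencil at $P$ is the image of the planar one under $\varphi_P\circ\Gamma\circ\zeta^{-1}$. This map has bounded second derivatives, and its differential at $k_t(u)$ has singular values $\asymp1$. If $r(u)>1/5$, the same statements hold for $\varphi_P\circ\kappa_t$ applied to a regular hexagon.

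Every normalized stencil is therefore within $O(\varepsilon)$ of a fixed compact family of strictly convex stars. By Lemma 3 and continuity, for large $M$ the stencils are well-conditioned stars with angles bounded away from $0$ and $\pi$.

Map each small triangle of $\Sigma$ homeomorphically onto the geodesic triangle spanned by its image vertices, compatibly along edges. Since all stencils are stars, this gives a local homeomorphism $\Sigma\to\mathcal S^2$. It is a covering of a simply connected space, and hence a homeomorphism. So $\Omega_{M,t}$ is a triangulation.

It has $10M^2+2$ vertices and
$$h_P\asymp\varepsilon\,(r(u)+\varepsilon+t).$$
Hence it is regular, with $\rho\asymp\varepsilon$ and $h\asymp\varepsilon(\varepsilon+t)$.

**Step 3: asymmetry.** By homogeneity, the first derivatives of $k_t$ in flat coordinates are $O(r+t)$, and the second derivatives are $O(1+t/r)$. Thus $|\nabla^2\kappa_t|\le C(1+t/r)$ away from the corners.

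For $r(u)\ge2\varepsilon$ and a lattice direction $v_j$, linearity of $\varphi_P$ gives
$$x_j+x_{j+3}=\varphi_P\big(\kappa_t(u+\varepsilon v_j)+\kappa_t(u-\varepsilon v_j)-2\kappa_t(u)\big).$$
Therefore
$$\delta_P\le C\varepsilon^2\Big(1+\frac t{r(u)+\varepsilon}\Big).\tag{5}$$
For $r(u)<2\varepsilon$, inequality (5) holds because $\delta_P\le2h_P\le C\varepsilon(\varepsilon+t)$.

**Step 4: conclusion.** For $t=0$, inequality (5) reads $\delta_P\le C\varepsilon^2$, and Lemma 2 gives the bounds in (a). For any $t$ we have $h_P\ge c\rho^2$. So if $N\ge\rho^{-a}$, the choice $\nu=6/a$ makes the orientation term $O(\rho^2)$.

For (b), it remains to bound $\|\delta\|_p$. The case $p=\infty$ follows from (5). For finite $p$, the vertices with $r(u)+\varepsilon\ge t$ contribute $O(\varepsilon^2)$ to the norm.

Among the other vertices, $O(m)$ satisfy $(m-1)\varepsilon\le r(u)<m\varepsilon$. These have $\omega_P\le Ch^2$ and $\delta_P\le Ch/m$. Their total contribution to $\|\delta\|_p^p$ is at most
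$$Ch^{2+p}\sum_{m\le M}m^{1-p}.$$
This is $O(h^{2+p})$ for $p>2$, $O(h^4\log M)$ for $p=2$, and $O(\varepsilon^{2p})$ for $p<2$. ∎

### Proof of Theorem 2

The idea is to find a polynomial that vanishes on the stencil but whose rotations combine to give $z_P^2$.

Identify the plane with $\mathbb C$, and let $\mathcal P_d$ be the polynomials in $z,\bar z$ of degree at most $d$. The *spin* of $z^a\bar z^b$ is $a-b$. Let $\mathcal M_d$ be the span of the monomials of degrees $1,\dots,d$ whose spin is not $2$. A space *interpolates* on a finite set if it can take arbitrary values there.

**Lemma 4.** *Consider a star of $m$ points.*

1. *If $m\le5$, then $\mathcal M_3$ interpolates on it.*
2. *If $m=6$ and the six points lie on no conic, then $\mathcal M_3$ interpolates on it.*
3. *If $m\le6$, then $\mathcal M_4$ interpolates on it.*

*Proof.* Let $\lambda$ be a complex measure on the star that annihilates $\mathcal M_d$, where $d$ is $3$ or $4$. We must show that $\lambda=0$. The measure $\mu=\bar z\lambda$ has the same support. It annihilates $\mathcal P_2$, because $\bar z\mathcal P_2\subset\mathcal M_3$. In case 2 the space $\mathcal P_2$ interpolates, so $\mu=0$.

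The other cases use two observations.

*(A) A measure on at most $2k+1$ points that annihilates $\mathcal P_k$ is supported on a line.*

On at most $2k+1$ points, $\mathcal P_k$ fails to interpolate only if $k+2$ of them are collinear (Eisenbud, Green, and Harris 1996, Proposition 1). Multiply a nonzero annihilating measure by an equation of that line. The product annihilates $\mathcal P_{k-1}$ and lives on at most $k-1$ points, so it vanishes.

*(B) If $m\le d+2$ and $\lambda$ is supported on a line, then $\lambda=0$.*

A line through $0$ contains at most two points of a star, so in that case $\mu=0$. Any other line has an equation $l=\alpha z+\bar\alpha\bar z-1=0$ with $\alpha\ne0$. The identities $\lambda(l)=\lambda(zl)=0$ give $\lambda(1)=\lambda(z^2)=0$. If $d=4$, the identity $\lambda(z^2\bar zl)=0$ also gives $\lambda(z^3\bar z)=0$. Thus $\lambda$ annihilates $\mathcal P_d$. A star is not contained in a line, so the support has at most $d+1$ points. Hence $\lambda=0$.

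Case 1 follows from (A), applied to $\mu$ with $k=2$, and (B).

In case 3 we may now assume that there are six points and that they lie on a real conic
$$F=az^2+\bar a\bar z^2+bz\bar z+\alpha z+\bar\alpha\bar z+c=0.$$
The measure $\mu$ annihilates every monomial in $\mathcal P_3$ except possibly $z^3$. If $\mu(z^3)=0$ as well, then (A) with $k=3$ and (B) finish the proof. Since the points are not collinear, $a$ and $b$ do not both vanish. There are three possibilities.

- If $a\ne0$, then $0=\mu(zF)=a\mu(z^3)$.
- If $a=0$ and $\alpha\ne0$, then $0=\lambda(zF)=\alpha\lambda(z^2)$. It follows that $0=\lambda(z^2F)=b\mu(z^3)$.
- If $a=\alpha=0$, the points lie on a circle centered at $0$. There the monomials $\bar z^4,\bar z^3,\bar z^2,\bar z,z\bar z,z\in\mathcal M_4$ are nonzero multiples of $z^{-4},\dots,z^1$. They interpolate by Vandermonde's determinant. ∎

Fix $\mathcal L$ and an equivariant $\mathcal T$, and extend both complex linearly. Let $s_1,\dots,s_{25}$ be a basis of the real spherical polynomials of degree at most four, each of unit $C^4$ norm. Put
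$$e_P=\sum_{i=1}^{25}\max_k|(\mathcal L-\mathcal T)[s_i](P,\gamma_k)|.$$
Then
$$\|e\|_p\le25\sup_{\|s\|_{C^4}\le1}\|(\mathcal L-\mathcal T)[s]\|_p.\tag{6}$$

**Lemma 5.** *Let $N\ge7$ and $d\in\{3,4\}$. Suppose that the normalized stencil at $P$ lies in a compact set of stars on each of which $\mathcal M_d$ interpolates. Then $e_P\ge c\,G(\mathcal L)h_P^{d-2}$, where $c>0$ depends only on that set.*

*Proof.* By compactness, some $f\in\mathcal M_d$ with bounded coefficients equals $z^2$ on the normalized stencil. The spherical polynomial
$$q=z_P^2-h_P^2f(z_P/h_P)$$
vanishes at $P$ and at its neighbors. It satisfies $\|q\|_{C^4}\le Ch_P^{2-d}$.

Let $R_k=\bar PZ(\gamma_k)\bar P^{-1}$ and $q_k=q\circ R_k$. We have $z_P\circ R_k=e^{\mathrm i\gamma_k}z_P$. Since $N\ge7$, the only spin in $[-4,4]$ that is congruent to $2$ modulo $N$ is $2$ itself. Hence
$$z_P^2=\frac1N\sum_ke^{-2\mathrm i\gamma_k}q_k.\tag{7}$$

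Locality gives $\mathcal L[q](P,\gamma_k)=0$. Equivariance gives $\mathcal T[q_k](P,0)=\mathcal T[q](P,\gamma_k)$. Thus
$$\mathcal L[q_k](P,0)=(\mathcal L-\mathcal T)[q_k](P,0)-(\mathcal L-\mathcal T)[q](P,\gamma_k).$$
Expanding $q$ and $q_k$ in the basis $s_i$ bounds the right side by $Ch_P^{2-d}e_P$. By (7), $G(\mathcal L)\le Ch_P^{2-d}e_P$. ∎

Euler's formula supplies vertices of low degree, but these might all lie where the mesh is very fine. The next lemma excludes this.

**Lemma 6.** *A regular mesh has at least $c\rho^{-2}$ vertices of degree at most six with $h_P\ge c\rho$, where $c=c(\theta_0,K)>0$.*

*Proof.* We have $\sum_P\omega_P=4\pi$, $\omega_P\le Ch_P^2$ and $|\Omega|\le K\rho^{-2}$. For a small enough $c_0>0$, the vertices with $h_P<c_0\rho$ therefore carry area at most $2\pi$. Hence at least $c_1\rho^{-2}$ vertices have $h_P\ge c_0\rho$.

Choose $\Lambda\ge1$ such that $h_Q\ge h_P/\Lambda$ for all neighbors $P,Q$. Put
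$$W_j=\{P:h_P\ge c_0\Lambda^{-j}\rho\}.$$
Then $W_{j+1}$ contains $W_j$ and all its neighbors. Let $D_j$ be the number of vertices of degree at most six in $W_j$.

The degree sum over $W_j$ is at most the number of edges within $W_j$ plus the number within $W_{j+1}$. Both subgraphs are planar, and every degree in the mesh is at least three. So
$$7|W_j|-4D_j\le\sum_{P\in W_j}\deg P\le3|W_j|+3|W_{j+1}|.$$
If $D_j\le|W_j|/8$, this gives $|W_{j+1}|\ge\frac76|W_j|$.

Choose $j_0$ with $(7/6)^{j_0}c_1>K$. The growth cannot hold for all $j<j_0$, so some $j<j_0$ has $D_j>c_1\rho^{-2}/8$. ∎

By Lemmas 4 and 5, each vertex counted in Lemma 6 has $e_P\ge cG(\mathcal L)\rho^2$. These vertices have total area at least $c$. Hence $\|e\|_p\ge cG(\mathcal L)\rho^2$.

Euler's formula $\sum_P(6-\deg P)=12$ also gives a vertex of degree at most five. At that vertex $e_P\ge cG(\mathcal L)h$ and $\omega_P\ge ch^2$. Hence $\|e\|_p\ge cG(\mathcal L)h^{1+2/p}$.

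Since $\mathcal T$ was arbitrary, (6) proves the theorem. ∎

### Proof of Theorem 3

**Step 1: regularity and conditioning.** Let $d_j$ be the largest chord length of an edge at level $j$, so that $d_0^2=2-2/\sqrt5$. Flat midpoints have squared norm at least $1-d_j^2/4$. For nonzero vectors $A,B$,
$$\Big|\frac A{|A|}-\frac B{|B|}\Big|^2\le\frac{|A-B|^2}{|A||B|}.$$
Hence $d_{j+1}^2\le d_j^2/(4-d_j^2)$, or equivalently
$$d_{j+1}^{-2}-\tfrac13\ge4\big(d_j^{-2}-\tfrac13\big).$$

Next, a spherical triangle with base $b$, corresponding midline $m$ and area $E$ satisfies the classical identity $\cos m=\cos(E/2)\cos(b/2)$. So $m\ge b/2$, and the shortest chord shrinks by a factor of at most two per level. Together, these facts show that every chord $d$ at level $j$ satisfies
$$1.1\le4^jd^2\le1.76.$$

For $j\ge1$, consider a triangle with chords $a,b,c$. The numerator in the spherical law of cosines for the angle opposite $a$ is
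$$\frac{b^2+c^2-a^2}2-\frac{b^2c^2}4\ge0.14\cdot4^{-j}.$$
The denominator is at most $1.76\cdot4^{-j}$. All angles are therefore bounded above by a constant less than $\pi/2$. Since the angle sum exceeds $\pi$, they are also bounded below. The standard meshes are thus regular, with $h\asymp\rho\asymp2^{-\ell}$.

At a vertex of degree five, the stencil is a regular pentagon and Lemma 3 applies. A vertex of degree six was created in the interior of a geodesic edge. We may therefore take $x_0$ and $x_3$ on opposite halves of the first coordinate axis. A conic through $0,x_0,x_3$ contains this axis.

By acuteness, the other four points lie in four different open quadrants, so no second line contains them all. Hence $V(y)$ has full rank. The argument also applies to limits of normalized stencils, so the stencils are well conditioned.

**Step 2: comparison with flat subdivision.** Fix a vertex $P$ of level $\ell$. Let $AB$ be a side of a level-$i$ triangle containing $P$, and let $B'$ be its geodesic midpoint. The vector $B'-(A+B)/2$ is an $O(4^{-i})$ multiple of $B'$, and $\varphi_P(B')=O(2^{-i})$. So
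$$\varphi_P(B')=\tfrac12\varphi_P(A+B)+O(8^{-i}).$$
After projection by $\varphi_P$, each side vector of a child triangle is therefore $\pm\frac12$ times the corresponding side vector of its parent, up to $O(8^{-i})$.

Iterate from level $j$ to level $\ell$. The stencil at $P$ differs from the one obtained by flat midpoint subdivision of the projected level-$j$ triangles by
$$O\Big(\sum_{i=j}^{\ell-1}2^{i-\ell}8^{-i}\Big)=O(2^{-\ell}4^{-j}).\tag{8}$$

**Step 3: upper bound.** Let $j(P)$ be the least level at which $P$ lies on an edge. If $j(P)\ge1$, then $P$ is interior to a triangle of level $j(P)-1$. Flat subdivision of that triangle gives a centrally symmetric stencil. By (8),
$$\delta_P\le C2^{-\ell}4^{-j(P)}.$$
This bound is trivial when $j(P)=0$.

At most $C4^j2^{\ell-j}$ vertices have $j(P)=j$. For $1\le p<\infty$ it follows that
$$\|\delta\|_p^p\le C4^{-\ell}\sum_{j\ge0}2^{\ell+j}\,2^{-\ell p}\,4^{-jp}\le C\rho^{p+1}.$$
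Also $\|\delta\|_\infty\le C\rho$. Lemma 2 now gives the bounds for both layers.

**Step 4: lower bound.** Let $A$ be a corner, and let $AB$ be a level-$j$ edge with adjacent triangles $ABC$ and $ABD$. Let $P$ be one of the $2^{\ell-j}-1$ level-$\ell$ vertices in the interior of $AB$. Write $b,c,d$ for the images of $B-A$, $C-A$, $D-A$ under $\varphi_P$. By (8), the stencil at $P$ is
$$2^{j-\ell}(b,\ c,\ c-b,\ -b,\ d-b,\ d)+O(2^{-\ell}4^{-j}).$$

We have $|b|\asymp2^{-j}$ and $|P-A|=O(2^{-j})$, and the mesh has fivefold symmetry about $A$. As $j\to\infty$, the stencil therefore converges, up to rotation and scale and uniformly in $\ell$ and $P$, to the six points
$$(\pm1,0),\qquad(c_*,\pm s_*),\qquad(c_*-1,\pm s_*),$$
where $c_*=\cos72^\circ$ and $s_*=\sin72^\circ$.

These points lie on no conic. Indeed, if a quadratic in $(x,y)$ vanishes on them, so do its odd and even parts in $y$. The odd part $y(a_1x+a_0)$ vanishes at two values of $x$ with $y\ne0$, so it is zero.

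Write the even part as $b_2x^2+b_1x+b_0+b_3y^2$. The points $(\pm1,0)$ give $b_1=0$. The other points give $b_2c_*^2=b_2(c_*-1)^2$, so $b_2=0$. Then $b_0=b_3=0$.

Lying on no conic is an open condition. For one fixed large $j$, the normalized stencils at all these vertices thus lie in a compact set covered by case 2 of Lemma 4. Lemma 5 gives $e_P\ge cG(\mathcal L)\rho$ at each of them. For $\ell>j$, their total area is at least $c\rho$. Hence $\|e\|_p\ge cG(\mathcal L)\rho^{1+1/p}$, and (6) completes the proof. ∎

### Proof of Theorem 4

Let $U$ be the sphere without the two poles and the images of the twelve corners. We first extend the discrete layers to all points of $U$.

For $P=\kappa_t(u)\in U$, define neighbors $Q_j=\kappa_t(u+\varepsilon v_j)$, where $v_0,\dots,v_5$ are the lattice directions on $\Sigma$. This is well defined on each compact subset of $U$ once $|\varepsilon|$ is small. With these neighbors and arbitrary $\gamma$, the formulas for $\tilde\Psi$ and $\tilde\Phi$ produce smooth functions of $(P,\gamma)$. For $\varepsilon=1/M$, their values at nodes depend only on the samples and agree with the discrete layers.

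Next, let $f(x)$ be smooth and depend smoothly on $P$ and on the angular variables. We claim that $\hat D_Pf-Df$ is $O(\varepsilon^2)$, together with each of its derivatives in these parameters. The bounds are locally uniform, and each involves only finitely many derivatives of $f$.

Write $x_j=\varepsilon y_j(P,\varepsilon)$. The $y_j$ are smooth through $\varepsilon=0$, where they form an invertible linear image of a regular hexagon. By Lemma 3, $V(y)^+$ is smooth there too.

Write the remainder of the quadratic Taylor polynomial of $f$ as $\sum_{|\mathbf a|=3}x^{\mathbf a}f_{\mathbf a}(x)$, with smooth $f_{\mathbf a}$. Then
$$\hat D_Pf-Df=\operatorname{diag}(\varepsilon^2,\varepsilon^2,\varepsilon,\varepsilon,\varepsilon)\,V(y)^+\Big(\sum_{|\mathbf a|=3}y_j^{\mathbf a}f_{\mathbf a}(\varepsilon y_j)\Big)_j.$$
This expression is smooth in $\varepsilon$ and the parameters, and it vanishes at $\varepsilon=0$. It is even in $\varepsilon$, since changing the sign of $\varepsilon$ only permutes the neighbors. Taylor's theorem in $\varepsilon$ proves the claim.

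Say that a family $F_{\varepsilon,N}$ *approximates* a smooth function $F$ if, for every compact $X\subset U$ and all integers $m,\nu\ge0$,
$$\|F_{\varepsilon,N}-F\|_{C^m(X\times SO(2))}\le C_{X,m,\nu}(\varepsilon^2+N^{-\nu})$$
for small $\varepsilon$. Such a family is bounded in each of these norms. By the claim, $\tilde\Psi[s]$ approximates $\Psi[s]$.

Suppose that $F_{\varepsilon,N}$ approximates $F$. Then:

- $\sigma(F_{\varepsilon,N})$ approximates $\sigma(F)$, by the chain rule.
- $JF_{\varepsilon,N}$ approximates $F$. Indeed, Fourier expansion in $\gamma$ gives $\|JF'-F'\|_{C^m}\le CN^{-\nu}\|F'\|_{C^{m+\nu+2}}$ for smooth $F'$.
- $\tilde\Phi[F_{\varepsilon,N}]$ approximates $\Phi[F]$. By the claim and the quadrature estimate in Lemma 2, applied to each derivative, it differs from $\Phi[JF_{\varepsilon,N}]$ by $O(\varepsilon^2+N^{-\nu})$ in each norm. Moreover, $\Phi$ is linear and locally bounded from $C^{m+2}$ to $C^m$.

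By induction on the layers, $\tilde T[s]$ approximates $T[s]$. All constants are uniform in $t$ and over the rotations of $s$. Since $T[\pi_Rs]=\pi_RT[s]$, the theorem follows. ∎
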